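\documentclass[11pt,reqno]{amsart}
\usepackage{times,amssymb,amsthm,amsmath,mathrsfs}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage[colorlinks]{hyperref}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{construction}{Construction}[section]
\newcommand\nc\newcommand
\nc\bB{{\boldsymbol B}}\nc\bE{{\boldsymbol E}}\nc\bG{{\boldsymbol G}}
\nc\bM{{\boldsymbol M}}\nc\bS{{\boldsymbol S}}\nc\bT{{\boldsymbol T}}
\nc\bU{{\boldsymbol U}}\nc\bV{{\boldsymbol V}}\nc\bX{{\boldsymbol X}}
\nc\bY{{\boldsymbol Y}}\nc\bZ{{\boldsymbol Z}}
\nc\ff{{\mathbb F}}\nc\ee{{\mathbb E}}\nc\mC{{\mathcal C}}\nc\cW{{\mathscr W}}
\nc{\av}[1]{\langle #1\rangle}

\begin{document}

\title[Smoothing codes with randomly interleaved noise]{Smoothing codes with randomly interleaved noise:\\ Sharp bounds and strong secrecy}
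\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We compare the smoothing effect of noise with arbitrary memory to that of Bernoulli noise. Fix $p\in(0,1/2)$ and $\delta>0$. Take a source of $n+d$ bits, $d\le n$, with min-entropy rate at least $h(p)+\delta$, apply a public random permutation, and add the first $n$ bits to an arbitrary independent vector. On average over the permutation, the divergence of the sum from uniform exceeds its value under Bernoulli$(p)$ noise by at most $K2^{-cd}$, where $K,c>0$ depend only on $p$ and $\delta$. For fixed $d$ we find the largest possible excess as $n\to\infty$ and then $\delta\to0$. For $d=0$ it is one bit. It follows that any code that attains strong secrecy by smoothing a binary symmetric channel, once supplied with a public random interleaver and scrambler and a slowly growing number of dummy bits, is strongly secure against eavesdroppers with memory. The eavesdropper's channel must not depend on the public randomness, and its information rate under uniform inputs must stay below $1-h(p)-\delta$ with probability $1-o(1/n)$.
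\end{abstract}

\maketitle

\section{Introduction}

\subsection{Smoothing and the eavesdropper's channel}
In Wyner's coset scheme \cite{wyner}, a message $\bM$ selects a coset of a linear code $\mC_E$ inside a larger code $\mC_B\subset\ff_2^n$, and the sender transmits a random element of this coset. An eavesdropper observes a noisy version $\bZ$ of the transmission. The scheme is {\em strongly secure} if $I(\bM;\bZ)\to0$. If the eavesdropper's channel is the binary symmetric channel BSC$(p)$, then $I(\bM;\bZ)$ is at most
\[
\Lambda_p=D(P_{\bX+\bB_p}\|P_{\bU_n}),
\]
where $\bX$ is uniform on $\mC_E$, the vector $\bB_p$ has independent Bernoulli$(p)$ coordinates, and $\bU_n$ is uniform on $\ff_2^n$. Making $\Lambda_p$ small is the problem of resolvability, or {\em code smoothing} \cite{BL,PBsmooth}.

Pathegama and Barg \cite{PB} proved that $\Lambda_p=O(\log^2n)$ for Gallager codes of suitable logarithmic row weight and any fixed rate above $1-h(p)$. They also showed that the leakage of every coset scheme is at most $2\Lambda_p$ on every binary memoryless symmetric (BMS) channel of capacity $1-h(p)$ \cite[Lemma 4.1]{PB}. Thus a single number, computed for the BSC, certifies the security of a code against a whole class of eavesdroppers.

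We ask whether the same number certifies security against eavesdroppers {\em with memory}. Some randomization is unavoidable, since a channel that acts on the whole block could output a part of the message. We use a public random permutation of the coordinates, the operation from which Gallager's ensemble is itself built. The question is then how much more than $\Lambda_p$ can leak. To be of use for strong secrecy, the answer has to be accurate to within $o(1)$ bits for the entire block.

\subsection{Channel comparisons, interleaving, and hashing}
The comparison in \cite{PB} uses the fact that the BSC is the least capable BMS channel of a given capacity \cite{sasoglu,GNSW}, a consequence of Mrs.~Gerber's lemma \cite{WZ}. It needs the noise to be independent across coordinates. Versions of Mrs.~Gerber's lemma in which both summands have memory appear in \cite{SW,OS}. They estimate the entropy of the sum through entropy rates or prediction errors of the summands, and they do not compare two noises acting on a given code.

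A randomly permuted code is usually analyzed through its weight distribution, both for reliability \cite{SF} and for secrecy \cite{TH}. Such bounds lose the factor by which the weight distribution exceeds the binomial one, and this factor can be exponential, for instance for a direct sum of many short codes. For second-moment quantities, Kirshner and Samorodnitsky \cite{KS} showed that Hamming spheres are extremal among sets of a given size, up to polynomial factors. Second moments, however, do not reach the Shannon threshold for smoothing by Bernoulli noise \cite{PBsmooth}.

Other results concern particular families. Universal hashing gives secrecy against general eavesdroppers \cite{BBR,BTV,chou}, and random sparse matrices extract randomness from all min-entropy sources \cite{BG}. On the reliability side, finite-state channels can be handled by universal polar codes \cite{ST} and by Reed--Muller codes \cite{PKCR}. We know of no published result that transfers strong secrecy of an arbitrary code from the BSC to channels with memory.

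\subsection{Our results}
Let $N=n+d$ with $n\ge2$ and $0\le d\le n$. Let $\bV\in\ff_2^N$ have min-entropy at least $(h(p)+\delta)N$, let $\pi$ be a uniform permutation of $[N]$, and put $\bV^\pi=(\bV_{\pi(1)},\dots,\bV_{\pi(n)})$. We prove that for {\em every} independent random vector $\bX\in\ff_2^n$,
\begin{equation}\label{eq:main}
\ee_\pi D(P_{\bX+\bV^\pi|\pi}\|P_{\bU_n})\le D(P_{\bX+\bB_p}\|P_{\bU_n})+\mathcal E(n,d),
\end{equation}
where
\begin{equation}\label{eq:E}
\mathcal E(n,d)=\min\Big\{K2^{-cd},\ \ 1-h\Big(\frac{1-(1-2p)^d}{2}\Big)+\frac{K\log n}{\sqrt n}\Big\}
\end{equation}
and $K,c>0$ depend only on $p$ and $\delta$ (Theorems~\ref{thm:exp} and \ref{thm:sharp}). For each fixed $d$, the main term of the second bound is best possible as $\delta\to0$ (Proposition~\ref{prop:lower}). The extremal example is Bernoulli noise conditioned on having even weight. So after interleaving, the worst that memory can do is to fix the parity of the noise. This costs one bit if all the coordinates are used, and the cost decays exponentially with the number of unused ones.

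Theorem~\ref{thm:wtc} applies \eqref{eq:main} to the wiretap channel. With a public interleaver, a public scrambler, and $d$ dummy bits, any code leaks at most $\Lambda_p+\mathcal E(n,d)+2n\epsilon_\cW$ through any channel $\cW$ that does not depend on the public randomness. Here $\epsilon_\cW$ is the probability that the information density of $\cW$ under uniform inputs exceeds $(1-h(p)-\delta)N$. In the same way, every linear extractor for a biased coin becomes, after random sampling, a seeded extractor for all sources of slightly larger min-entropy rate (Corollary~\ref{cor:ext}). The gap $\delta$ is fixed throughout. We do not optimize the constants or the amount of public randomness, which is $O(n\log n)$ bits.

The proof replaces the coordinates of the noise by independent bits one at a time, and it removes correlations by revealing some random coordinates of the source. The latter device, called pinning, is due to Montanari \cite{montanari} and Raghavendra and Tan \cite{RT}; see \cite{CKPZ} for its use with interpolation. In its usual form it leaves an additive error at each of the $n$ steps, which is too much for strong secrecy. We give the number of revealed coordinates a geometric component and let it drift upward. This makes the error of a step multiplicative, and the gap $\delta$ absorbs it.

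\section{Preliminaries}

Logarithms are base 2, $h$ is the binary entropy function, and $H_\infty(\bV)=-\log\max_vP_\bV(v)$. We fix $p\in(0,1/2)$ and $\delta>0$, and put
\[
\theta=1-2p,\qquad \kappa=h(p)+\delta .
\]
We may assume that $\kappa\le1$. The letters $K,c$ denote positive constants that depend only on $p,\delta$ and may change from line to line. ``Large $n$'' also refers only to $p$ and $\delta$. The restriction of a vector $x$ to a set $A$ is $x_A$, its parity is $\Sigma x$, and $e_i$ is the $i$th unit vector. The variables $\bX,\bV,\pi$ and all Bernoulli noise vectors are independent of each other.

\subsection{Entropy deficiency}
For $\bY\in\ff_2^m$ and side information $\bS$, write
\[
\Delta(\bY|\bS)=m-H(\bY|\bS)=D(P_{\bY,\bS}\|P_{\bU_m}P_\bS).
\]
This quantity obeys the chain rule and is convex in the law of $\bY$. It does not decrease under further conditioning. It does not increase if we add independent noise or apply a surjective linear map.

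The {\em bias} of a bit $\bY$ is $\ee(-1)^\bY$. A bit with bias $x$ has deficiency
\[
\psi(x)=1-h\Big(\frac{1-x}2\Big)=\frac1{\ln2}\sum_{m\ge1}\frac{x^{2m}}{2m(2m-1)} .
\]
The series shows that, for $|a|\le1$ and $|x|\le|y|\le1$,
\begin{equation}\label{eq:psi}
\psi(ax)\le a^2\psi(x),\qquad \psi(x)\le x^2,\qquad \psi(y)-\psi(x)\ge\tfrac12(y^2-x^2).
\end{equation}
Mrs.~Gerber's lemma \cite{WZ} says that if $b$ is a random number in $[-1,1]$ and $\ee\psi(b)\le\psi(\beta)$, then
\begin{equation}\label{eq:MGL}
\ee\psi(ab)\le\psi(a\beta)\qquad\text{for every fixed }a\in[-1,1].
\end{equation}
Its vector form is $\Delta(\bY+\bB_q)\le n\psi((1-2q)\beta)$ for $\bY\in\ff_2^n$, where $n\psi(\beta)=\Delta(\bY)$. We use Pinsker's inequality in the form $D(P\|Q)\ge\frac12\|P-Q\|_1^2$.

\begin{lemma}\label{lem:pert}
For every $\lambda>0$ there is $K_\lambda\ge1$ such that $\psi(y)\le\psi(x)+\lambda x^2+K_\lambda(y-x)^2$ for all $x,y\in[-1,1]$.
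\end{lemma}
\begin{proof}
Write $\psi(x)=x^2\phi(x)$, where $\phi$ is continuous and $0\le\phi\le1$. Then
\[
\psi(y)-\psi(x)\le x^2|\phi(y)-\phi(x)|+|y^2-x^2| .
\]
By uniform continuity, $|\phi(y)-\phi(x)|\le\lambda/2+K'(y-x)^2$ for some $K'=K'(\lambda)$. Also $|y^2-x^2|\le\lambda x^2/2+(1+2/\lambda)(y-x)^2$.
\end{proof}

\subsection{Independent noise}
The first part of the next lemma is standard. The second is the comparison of \cite{sasoglu,GNSW} used in \cite{PB}, adapted to a randomly ordered list of noise levels.

\begin{lemma}\label{lem:indep}
Let $\bX$ be a random vector in $\ff_2^n$.

{\rm(a)} If $p\le p'\le1/2$ and $\theta'=1-2p'$, then $\Delta(\bX+\bB_{p'})\le(\theta'/\theta)^2\Delta(\bX+\bB_p)$.

{\rm(b)} Let $\bE$ have independent coordinates with nonnegative biases and entropies $h_1\ge\dots\ge h_n$ whose mean is at least $h(p)+\xi$, $\xi>0$. If $\tau$ is a uniform permutation of $[n]$, then
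\[
\Delta(\bX+\bE^\tau|\tau)\le\Delta(\bX+\bB_p)+2ne^{-2\xi^2n}.
\]
\end{lemma}
\begin{proof}
(a) Apply the vector form of Mrs.~Gerber's lemma to $\bY=\bX+\bB_p$ with $1-2q=\theta'/\theta$, and use \eqref{eq:psi}.

(b) Let $u_1,\dots,u_n$ be independent and uniform on $[0,1]$, and realize $\tau(i)$ as the rank of $u_i$. Put $f(u)=h_{\lceil n(u+\xi)\rceil}$, where $h_k=0$ for $k>n$. Then $\ee f(u_i)\ge h(p)$. By the Dvoretzky--Kiefer--Wolfowitz inequality \cite{massart}, with probability at least $1-2e^{-2\xi^2n}$ we have $\tau(i)\le n(u_i+\xi)$, and so $h_{\tau(i)}\ge f(u_i)$, for all $i$. Hence
\[
\Delta(\bX+\bE^\tau|\tau)\le\Delta(\bX+\bE'|u_1,\dots,u_n)+2ne^{-2\xi^2n},
\]
where, given the $u_i$, the bits $\bE'_i$ are independent with entropies $f(u_i)$ and biases $b_i\ge0$. Replace these bits by Bernoulli$(p)$ bits one at a time. Given the other coordinates of the sum and all $u_j$, the bit $\bX_i$ has a bias $a$ that is independent of $u_i$. The replacement changes the deficiency by $\ee[\psi(a\theta)-\psi(ab_i)]$, which is nonnegative by \eqref{eq:MGL}.
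\end{proof}

\section{Smoothing with interleaved noise}

In this section we prove the first of the two bounds in \eqref{eq:E}.

\subsection{Plan of the proof}
Read the source in the order $\pi$. That a random sample of the coordinates inherits the entropy rate is familiar from \cite{NZ}. We need to know also {\em when} the entropy arrives. For a Bernoulli source it arrives at a constant speed, while for the uniform distribution on a random code it all arrives at the beginning. We split $\bV$ into components for which this schedule is essentially deterministic. For each component we replace $\bV_{\pi(n)},\dots,\bV_{\pi(1)}$, in this order, by independent bits that have slightly less entropy than the schedule prescribes. Lemma~\ref{lem:indep}(b) then leads to the BSC.

For $\bV\sim\mu$ and $A\subset[N]$, put $\imath_\mu(v,A)=-\log\Pr(\bV_A=v_A)$. Let
\[
A_m=\{\pi(1),\dots,\pi(m)\},\qquad \imath_m=\imath_\mu(\bV,A_m),\qquad H_m=\ee\,\imath_m,\qquad g_m=H_m-H_{m-1}.
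\]
Since $g_m=H(\bV_{\pi(m)}|\pi,\bV_{A_{m-1}})$, symmetry gives $1\ge g_1\ge\dots\ge g_N\ge0$ (Han's inequality). We set $g_m=0$ for $m>N$. Call $\mu$ {\em $(\epsilon,\nu)$-regular} if
\[
\Pr(|\imath_m-H_m|>\epsilon N)\le2^{-\nu N}\qquad\text{for all }0\le m\le N.
\]
The following decomposition is proved in the Appendix.

\begin{proposition}\label{prop:reg}
For every $\epsilon\in(0,1)$ there are $\nu>0$ and $N_0$ with the following property. For $N\ge N_0$, every distribution on $\ff_2^N$ of min-entropy at least $\kappa N$ is a convex combination of $(\epsilon,\nu)$-regular distributions of min-entropy at least $(\kappa-\epsilon)N$ and one further distribution of weight at most $2^{-\nu N}$.
\end{proposition}

\subsection{Technical results}
Put
\[
\eta=\delta/20,\qquad\rho=\eta/4,\qquad r=\lceil\eta N\rceil,
\]
and take $\nu$ from Proposition~\ref{prop:reg} with $\epsilon=\eta^2$. In the next two lemmas $n$ is large, $n\le N\le2n$, and the law of $\bV$ is $(\eta^2,\nu)$-regular with $H_N\ge(\kappa-\eta)N$.

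\begin{lemma}\label{lem:post}
Let $0\le m\le N-r$. Let $\bS$ consist of $\pi(1),\dots,\pi(m)$ and a function of these indices, of $\bV_{A_m}$, and of a variable independent of $(\bV,\pi)$. Outside a set of values $s$ of probability at most $2^{1-\nu N}/\eta$,
\[
\frac1{N-m}\sum_{j\notin A_m}H(\bV_j|\bS=s)\ge g_{m+r}-3\eta .
\]
\end{lemma}
\begin{proof}
The variables $\bS$ and $\bV$ are independent given $(\pi,\bV_{A_m})$. Given $\bS$, each of $\pi(m+1),\dots,\pi(m+r)$ is uniform outside $A_m$ and independent of $\bV$. Therefore
\[
\ee[\imath_{m+r}-\imath_m|\bS=s]=H(\bV_{A_{m+r}\setminus A_m}|\pi,\bV_{A_m},\bS=s)\le\frac r{N-m}\sum_{j\notin A_m}H(\bV_j|\bS=s).
\]
The difference $\imath_{m+r}-\imath_m$ is always nonnegative. Outside an event of probability at most $2^{1-\nu N}$ it is at least $H_{m+r}-H_m-2\eta^2N\ge r(g_{m+r}-2\eta)$. By Markov's inequality, this event has conditional probability at most $\eta$ outside a set of $s$ of the stated probability. For such $s$ the left side is at least $r(g_{m+r}-3\eta)$.
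\end{proof}

We now define the independent noise. For $k\in[n]$ let $h_k=\max\{g_{k+2r}-4\eta,0\}$. Let $\bE_1,\dots,\bE_n$ be independent bits with biases $\theta_k\ge0$, where $\psi(\theta_k)=1-h_k$. The sequence $h_k$ is nonincreasing and does not depend on $\bX$. Since $H_n\ge nH_N/N$ and $2r\le5\eta n$,
\begin{equation}\label{eq:mean}
\frac1n\sum_{k=1}^nh_k\ge\frac{H_n-2r}n-4\eta\ge\kappa-10\eta=h(p)+\frac\delta2 .
\end{equation}
The intermediate vectors and the revealed coordinates are
\[
\bY^k=\bX+(\bV_{\pi(1)},\dots,\bV_{\pi(k)},\bE_{k+1},\dots,\bE_n),\qquad
\bG_t=(\bV_{\pi(N)},\dots,\bV_{\pi(N-t+1)}),
\]
with $\bG_0$ empty and $\bG_t=\bG_N$ for $t>N$. Deleting the $k$th coordinate from $\bY^k$ or from $\bY^{k-1}$ gives the same vector, which we call $\bY^k_-$. Put
\[
D_{k,t}=\Delta(\bY^k|\pi,\bG_t),\qquad R_{k,t}=\ee\Big[\ee\big[(-1)^{\bX_k}\big|\bY^k_-,\pi,\bG_t\big]^2\Big].
\]
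Both are nondecreasing in $t$, and $0\le R_{k,t}\le1$. At the two ends we have $D_{n,0}=\Delta(\bX+\bV^\pi|\pi)$ and $D_{0,t}=\Delta(\bX+\bE)$ for every $t$.

\begin{lemma}\label{lem:step}
There are $c_0,K_0>0$, depending only on $\delta$, such that for all $k\in[n]$ and $t\ge0$,
\begin{equation}\label{eq:step}
D_{k,t}\le(1-\rho)D_{k-1,t}+\rho D_{k-1,t+1}-c_0R_{k,t}+K_0(R_{k,t+1}-R_{k,t})+\epsilon_{k,t},
\end{equation}
where $\epsilon_{k,t}\le2$ always, and $\epsilon_{k,t}\le K2^{-c(N-k)}$ if $t\le\eta(N-k)$.
\end{lemma}
\begin{proof}
By uniform continuity of $u\mapsto\psi(\sqrt u)$, there is $\zeta\in(0,1)$ such that $\psi(y)-\psi(x)\ge\eta$ implies $y^2-x^2\ge\zeta$. In the notation of Lemma~\ref{lem:pert}, put
\[
c_0=\tfrac14\min\{\zeta,\rho\eta/K_\eta\},\qquad K_0=K_{c_0}.
\]
Since $D_{k,t}\le D_{k-1,t}+1$ and $c_0\le1$, monotonicity in $t$ gives \eqref{eq:step} with $\epsilon_{k,t}=2$.

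Now let $t\le\eta(N-k)$, so that $t\le r$. Define
\[
\bS^0=(\pi(N-t+1),\dots,\pi(N),\bG_t),\qquad \bS=(\bS^0,\pi(1),\dots,\pi(k-1),\bY^k_-).
\]
The set $J=\{\pi(k),\dots,\pi(N-t)\}$ is determined by $\bS$, and $|J|>(N-k)/2$. Write $\av{\cdot}$ for the average over $j\in J$. Let $a$, $b_j$, and $ab_j+\gamma_j$ be the biases of $\bX_k$, $\bV_j$, and $\bX_k+\bV_j$ given $\bS$, and let $b^0_j$ be the bias of $\bV_j$ given $\bS^0$.

Given $\bS$, the order in which $\pi$ lists $J$ is uniform and independent of $(\bX,\bV,\bE)$. In particular, the position $\pi(k)$ that is being replaced and the position $\pi(N-t)$ that would be revealed next are both uniform on $J$. It follows that $R_{k,t}=\ee a^2$ and
\begin{align}
D_{k,t}-D_{k-1,t}&=\ee\big[\av{\psi(ab_j+\gamma_j)}-\psi(a\theta_k)\big],\label{eq:i1}\\
R_{k,t+1}-R_{k,t}&\ge\ee\av{\gamma_j^2},\label{eq:i2}\\
D_{k-1,t+1}-D_{k-1,t}&\ge I(\bY^k_-;\bV_{\pi(N-t)}|\pi,\bG_t)\ge\tfrac12\ee\av{(b_j-b^0_j)^2}.\label{eq:i3}
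\end{align}
Here \eqref{eq:i1} is the chain rule. The left side of \eqref{eq:i2} is the average variance, given $\bS$, of $\ee[(-1)^{\bX_k}|\bS,\bV_j]$. This variable has conditional covariance $\gamma_j$ with $(-1)^{\bV_j}$, so \eqref{eq:i2} is the Cauchy--Schwarz inequality. The left side of \eqref{eq:i3} equals $I(\bY^{k-1};\bV_{\pi(N-t)}|\pi,\bG_t)$, and the last step there is Pinsker's inequality.

Consider the pointwise inequality
\begin{equation}\label{eq:point}
\av{\psi(ab_j+\gamma_j)}-\psi(a\theta_k)\le-c_0a^2+K_0\av{\gamma_j^2}+\frac\rho2\av{(b_j-b_j^0)^2}.
\end{equation}
It can fail by at most 2. By \eqref{eq:i1}--\eqref{eq:i3}, it therefore suffices to prove it outside a set of values of $\bS$ of probability $K2^{-c(N-k)}$.

Define $\beta\in[0,1]$ by $\psi(\beta)=\av{\psi(b_j)}$. We claim that outside a set of this probability,
\begin{equation}\label{eq:good}
\text{(i)}\ \ h_k=0\ \text{ or }\ \psi(\beta)\le\psi(\theta_k)-\eta,\qquad\qquad\text{(ii)}\ \ \av{\psi(b_j^0)}\le1-10\eta .
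\end{equation}
If $h_k>0$, then $k+2r\le N$. Apply Lemma~\ref{lem:post} to $\bS$ with $m=k-1+t$, after relabeling the arguments of $\pi$. It gives $1-\psi(\beta)\ge g_{k+2r}-3\eta=h_k+\eta$, which is (i). Next apply the same lemma to $\bS^0$ with $m=t$. Since $H_N\le2r+Ng_{2r}$ and $2r\le3\eta N$, the average of $1-\psi(b_j^0)$ over all $N-t$ unrevealed positions is at least $g_{2r}-3\eta\ge\kappa-7\eta\ge13\eta$. Given $\bS^0$, the set $J$ is a uniform subset of these positions. By Hoeffding's inequality for sampling without replacement \cite{hoeffding}, the average over $J$ is at least $12\eta$ except with probability $e^{-2\eta^2|J|}$. This proves (ii).

Assume \eqref{eq:good}. Lemma~\ref{lem:pert} and \eqref{eq:MGL} give
\[
\av{\psi(ab_j+\gamma_j)}\le\psi(a\beta)+c_0a^2+K_0\av{\gamma_j^2},
\]
so \eqref{eq:point} will follow from
\begin{equation}\label{eq:gain}
\psi(a\theta_k)-\psi(a\beta)+\frac\rho2\av{(b_j-b_j^0)^2}\ge2c_0a^2 .
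\end{equation}
If $\psi(\beta)\le\psi(\theta_k)-\eta$, then $\psi(a\theta_k)-\psi(a\beta)\ge\zeta a^2/2$ by \eqref{eq:psi}, and \eqref{eq:gain} holds. Otherwise (i) shows that $\theta_k=1$ and $\psi(\beta)>1-\eta$. Then $\psi(a\theta_k)\ge\psi(a\beta)$, while (ii) and Lemma~\ref{lem:pert} give
\[
1-\eta<\av{\psi(b_j)}\le1-10\eta+\eta+K_\eta\av{(b_j-b^0_j)^2}.
\]
Thus the last term on the left of \eqref{eq:gain} is at least $\rho\eta/(2K_\eta)\ge2c_0$, and \eqref{eq:gain} holds again.
\end{proof}

\begin{theorem}\label{thm:exp}
Let $p\in(0,1/2)$ and $\delta>0$. There are $K,c>0$ such that for all $0\le d\le n$, $N=n+d$, and all independent $\bX\in\ff_2^n$, $\bV\in\ff_2^N$ with $H_\infty(\bV)\ge(h(p)+\delta)N$,
\[
\Delta(\bX+\bV^\pi|\pi)\le\Delta(\bX+\bB_p)+K2^{-cd}.
\]
\end{theorem}
\begin{proof}
The left side is at most $n$, so bounded $n$ is covered by the choice of $K$. By Proposition~\ref{prop:reg} and convexity, at a cost of $n2^{-\nu N}\le K2^{-cd}$ we may assume that $\bV$ satisfies the assumptions of Lemma~\ref{lem:step}.

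Let $q=K_0/(K_0+c_0)$. Let $\bT_k$ be the sum of a geometric variable with masses $(1-q)q^t$, $t\ge0$, and an independent Binomial$(n-k,\rho)$ variable. Then $\Pr(\bT_k=t+1)\ge q\Pr(\bT_k=t)$ for all $t$, because this holds for every shift of the geometric law. Hence $\ee R_{k,\bT_k+1}\le q^{-1}\ee R_{k,\bT_k}$, that is,
\[
K_0\,\ee[R_{k,\bT_k+1}-R_{k,\bT_k}]\le c_0\,\ee R_{k,\bT_k}.
\]
Moreover,
\[
\Pr(\bT_k>\eta(N-k))\le q^{\eta(N-k)/2}+e^{-\eta^2(N-k)/8},
\]
and adding an independent Bernoulli$(\rho)$ variable to $\bT_k$ gives the law of $\bT_{k-1}$. Averaging \eqref{eq:step} over $t=\bT_k$, we obtain
\[
\ee D_{k,\bT_k}\le\ee D_{k-1,\bT_{k-1}}+K2^{-c(N-k)}.
\]
Summation over $k=1,\dots,n$ yields
\[
\Delta(\bX+\bV^\pi|\pi)=D_{n,0}\le\ee D_{n,\bT_n}\le\Delta(\bX+\bE)+K2^{-cd}.
\]
The left side is unchanged if the coordinates of $\bX$ are permuted. So the inequality also holds with $\bE^\tau$ in place of $\bE$, for every permutation $\tau$ of $[n]$. Average over $\tau$, and apply \eqref{eq:mean} and Lemma~\ref{lem:indep}(b) with $\xi=\delta/2$.
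\end{proof}

\section{The exact cost of memory}

Theorem~\ref{thm:exp} leaves a constant loss when $d$ is fixed. In this section we determine it, starting with an example.

\begin{proposition}\label{prop:lower}
Fix $d\ge0$ and $p_1<1/2$ with $h(p_1)>h(p)+\delta$. For all sufficiently large $n$ there are $\bX,\bV$ as in Theorem~\ref{thm:exp} such that
\[
\Delta(\bX+\bB_p)\to0,\qquad\Delta(\bX+\bV^\pi|\pi)\to\psi\big((1-2p_1)^d\big).
\]
\end{proposition}
\begin{proof}
Let $\bX$ be uniform on the vectors of even weight. Then $\Delta(\bX+\bB_p)=\psi(\theta^n)$ and $\Delta(\bX+\bV^\pi|\pi)=\Delta(\Sigma\bV^\pi|\pi)$. Let $\bV$ be a Bernoulli$(p_1)$ vector conditioned on its weight being even and at least $p_2N$. If $p_2<p_1$ is close enough to $p_1$, then $H_\infty(\bV)\ge\kappa N$ for large $N$. With $\theta_1=1-2p_1$, the first condition alone gives $\Sigma\bV^\pi$ the bias $(\theta_1^d+\theta_1^n)/(1+\theta_1^N)$. The second changes this bias by $o(1)$.
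\end{proof}

To show that parity is the only obstruction, we prove that the law of $\bX+\bV^\pi$ is almost invariant under flipping two random coordinates. Define $p'\in(p,1/2)$ by $h(p')=h(p)+\delta/4$. Let $K_1,c_1$ be the constants of Theorem~\ref{thm:exp} for the pair $(p',\delta/4)$.

We shall repeatedly condition $\bV$ on a function of it that takes at most $2^{\delta N/8}$ values. Call a value {\em typical} if its probability is at least $2^{-\delta N/4}$. The other values have total probability at most $2^{-\delta N/8}$. Given a typical value, $\bV$ has min-entropy at least $(\kappa-\delta/4)N$, so Theorem~\ref{thm:exp} applies to it with $p',K_1,c_1$.

\begin{lemma}\label{lem:flip}
Let $\bX,\bV$ be as in Theorem~\ref{thm:exp}, with $n$ large, $d\le\delta n/8$, and $\Delta(\bX+\bB_p)\le K_2$ for a constant $K_2=K_2(p,\delta)$. Put $\bY=\bX+\bV^\pi$. Then the average of
\[
\Delta(\bY_i|\bY_{[n]\setminus\{i,i'\}},\Sigma\bY,\pi)
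\]
over all pairs of distinct $i,i'\in[n]$ is at most $K/\sqrt n$.
\end{lemma}
\begin{proof}
{\em Step 1: $\bY$ is almost independent of a random pair of noise bits.} Let $r'=\lfloor\delta n/16\rfloor$, and let $Q\subset[n]$ have size $2r'$. Condition on $\bX_Q$, on the restriction of $\pi$ to $Q$, and on a typical value of $\bV^\pi_Q$, and apply Theorem~\ref{thm:exp} to the remaining coordinates. This gives
\begin{align*}
\Delta(\bY|\pi,\bV^\pi_Q)&=\Delta(\bX_Q)+\Delta(\bY_{Q^c}|\bX_Q,\pi,\bV^\pi_Q)\\
&\le\Delta(\bX_Q)+\Delta(\bX_{Q^c}+\bB_{p'}|\bX_Q)+K_1+1 .
\end{align*}
The first two terms on the last line add up to the deficiency of $\bX$ under independent noise of entropy $0$ on $Q$ and $h(p')$ elsewhere. The mean of these entropies is at least $h(p)+\delta/8$. By Lemma~\ref{lem:indep}(b), on average over $Q$,
\[
I(\bV^\pi_Q;\bY|\pi)\le\Delta(\bY|\pi,\bV^\pi_Q)\le K_2+K_1+2 .
\]
List the elements of $Q$ in random order and apply the chain rule to them two at a time. One of the $r'$ terms is at most $K/n$. Thus there is a size $m<2r'$ with the following property. If $Q$ now denotes a uniform $m$-subset of $[n]$ and $\bS=(\pi,Q,\bV^\pi_Q)$, then
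\begin{equation}\label{eq:pair}
I(\bV^\pi_i,\bV^\pi_l;\bY|\bS=s)\le K/n
\end{equation}
on average over $s$ and over distinct $i,l\notin Q$.

{\em Step 2: exchanging two noise bits.} For such $i,l$ put $\sigma=\bV_i^\pi+\bV_l^\pi$, $e=e_i+e_l$, and
\[
I_{il}=I(\sigma;\bY|\bS=s)+I(\sigma;\bY+\sigma e|\bS=s).
\]
Exchanging $\pi(i)$ and $\pi(l)$ preserves the law of $\pi$, leaves $\sigma$ and $\bV^\pi_Q$ unchanged, and turns $\bY$ into $\bY+\sigma e$. The two terms of $I_{il}$ therefore have the same average, and by \eqref{eq:pair} the average of $I_{il}$ is at most $K/n$.

Let $P$ be the law of $\bY$ given $\bS=s$, let $P^e$ be its translate by $e$, and put $F_{il}=\|P-P^e\|_1$. Let $q_{il}=\Pr(\sigma=1|\bS=s)$, and let $P_0,P_1$ be the laws of $\bY$ given in addition that $\sigma=0$ or $\sigma=1$. Then
\[
F_{il}\le\|P-P_0\|_1+\|P_0-P_1^e\|_1+\|P_1^e-P^e\|_1=\|P_0-P_1\|_1+\|P_0-P_1^e\|_1 .
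\]
Pinsker's inequality gives
\[
I_{il}\ge\tfrac12q_{il}(1-q_{il})\big(\|P_0-P_1\|_1^2+\|P_0-P_1^e\|_1^2\big).
\]
Since $h(q)\le2\sqrt{q(1-q)}$, we conclude that
\begin{equation}\label{eq:hF}
h(q_{il})F_{il}\le4\sqrt{I_{il}} .
\end{equation}
This also holds, trivially, if $q_{il}\in\{0,1\}$.

{\em Step 3: passing through a third coordinate.} Let $i,i',l\notin Q$ be distinct, and put $\omega_l=H(\bV^\pi_l|\bV^\pi_i,\bV^\pi_{i'},\bS=s)$. We have $\omega_l\le\min\{h(q_{il}),h(q_{i'l})\}$ and $F_{ii'}\le F_{il}+F_{i'l}$. If the value of $\bV^\pi_Q$ is typical, then
\[
\sum_l\omega_l\ge H(\bV|\bS=s)-d-2\ge\delta n/2 .
\]
For such $s$, inequality \eqref{eq:hF} gives
\[
F_{ii'}\le\frac8{\delta n}\sum_l\big(\sqrt{I_{il}}+\sqrt{I_{i'l}}\big).
\]
For the other $s$ we use $F_{ii'}\le2$. By Jensen's inequality the average of $F_{ii'}$ is at most $K/\sqrt n$. By convexity of the norm, the same is true if $P$ is replaced by the law $P_\pi$ of $\bY$ given $\pi$ alone. After averaging over $Q$, the pair $(i,i')$ is uniform in $[n]$.

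Finally, $\bY_{[n]\setminus\{i,i'\}}$ and $\Sigma\bY$ leave two possible values of $\bY$, which differ by $e_i+e_{i'}$. Since $\psi(x)\le|x|$, the deficiency in the statement is at most $\frac12\ee\|P_\pi-P_\pi^{e_i+e_{i'}}\|_1$.
\end{proof}

\begin{theorem}\label{thm:sharp}
Under the assumptions of Theorem~\ref{thm:exp}, for $n\ge2$,
\[
\Delta(\bX+\bV^\pi|\pi)\le\Delta(\bX+\bB_p)+\psi\big((1-2p)^d\big)+\frac{K\log n}{\sqrt n}.
\]
\end{theorem}
\begin{proof}
We may assume that $n$ is large and, by Theorem~\ref{thm:exp}, that $d\le\delta n/8$. Put $\bY=\bX+\bV^\pi$. Theorem~\ref{thm:exp} and Lemma~\ref{lem:indep}(a) give
\[
\Delta(\bY|\pi)\le(\theta'/\theta)^2\Delta(\bX+\bB_p)+K_1,\qquad\theta'=1-2p' .
\]
This proves the claim if $\Delta(\bX+\bB_p)\ge K_2:=K_1/(1-(\theta'/\theta)^2)$. In the remaining case Lemma~\ref{lem:flip} applies.

Let $T\subset[n]$ have size $\ell=\lceil(\log n)/c_1\rceil$, and let $i'\in T$. The map $y\mapsto(y_{T^c},\Sigma y,y_{T\setminus\{i'\}})$ is a bijection, so
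\[
\Delta(\bY|\pi)\le\Delta(\bY_{T^c},\Sigma\bY|\pi)+\sum_{i\in T\setminus\{i'\}}\Delta(\bY_i|\bY_{[n]\setminus\{i,i'\}},\Sigma\bY,\pi).
\]
By Lemma~\ref{lem:flip} we can choose $T$ and $i'$ so that the sum is at most $K\ell/\sqrt n$. It remains to prove that
\begin{equation}\label{eq:last}
\Delta(\bY_{T^c},\Sigma\bY|\pi)\le\Delta(\bX+\bB_p)+\psi(\theta^d)+K/n .
\end{equation}

If $d=0$, the left side is at most $\Delta(\bY_{T^c}|\pi)+1$. Theorem~\ref{thm:exp}, with $\ell$ unused coordinates, gives $\Delta(\bY_{T^c}|\pi)\le\Delta(\bX_{T^c}+\bB_{p'})+K_1/n$, and \eqref{eq:last} follows.

If $d\ge1$, let $\bU\in\ff_2^d$ be uniform subject to $\Sigma\bU=\Sigma\bX$, and put
\[
\bX'=(\bX_{T^c},\bU),\qquad\bY'=\big(\bY_{T^c},\ \bU+(\bV_{\pi(n+1)},\dots,\bV_{\pi(N)})\big).
\]
The second block of $\bY'$ has parity $\Sigma\bY+\Sigma\bV$. Also, $\bY'$ is the sum of $\bX'$ and $N-\ell$ randomly ordered coordinates of $\bV$. Applying Theorem~\ref{thm:exp} to the typical values of $\Sigma\bV$, we get
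\[
\Delta(\bY_{T^c},\Sigma\bY|\pi)\le\Delta(\bY'|\pi,\Sigma\bV)\le\Delta(\bX'+\bB_{p'})+K/n\le\Delta(\bX'+\bB_p)+K/n .
\]
By the chain rule,
\[
\Delta(\bX'+\bB_p)\le\Delta(\bX_{T^c}+\bB_p)+\Delta(\bU+\bB_p|\bX)\le\Delta(\bX+\bB_p)+\psi(\theta^d),
\]
which proves \eqref{eq:last}.
\end{proof}

As $\delta\to0$, we may let $p_1\to p$ in Proposition~\ref{prop:lower}. Hence $\psi((1-2p)^d)$ is the smallest constant for which Theorem~\ref{thm:sharp} holds for all $\delta>0$.

\section{Wiretap channels with memory}

Consider any stochastic encoder, linear or not, that maps a message $\bM$ to $\bX\in\ff_2^n$, and put
\[
\Lambda_p=\max_m\Delta(\bX+\bB_p|\bM=m).
\]
For a coset scheme this agrees with the definition in the Introduction.

\begin{construction}\label{con}
Let $N=n+d$. The public seed consists of a uniform permutation $\pi$ of $[N]$ and a uniform vector $\bS\in\ff_2^n$, independent of each other and of $(\bM,\bX)$. The sender transmits the vector $\bV\in\ff_2^N$ with $\bV^\pi=\bX+\bS$ whose other $d$ coordinates are private uniform bits.
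\end{construction}

If the main channel is a BMS channel, the receiver discards the dummy positions and undoes $\pi$ and $\bS$. The decoder and its error probability are then those of the original code.

The eavesdropper knows the seed and observes the output $\bZ$ of an arbitrary channel $\cW$ with input $\bV$. The channel may depend on the code, but not on the seed. For uniform $\bV$, let $\imath(v;z)=N+\log P_{\bV|\bZ}(v|z)$ be the information density, and put
\[
\epsilon_\cW=\Pr\big(\imath(\bV;\bZ)>(1-h(p)-\delta)N\big).
\]

\begin{theorem}\label{thm:wtc}
Let $p\in(0,1/2)$ and $\delta>0$. There are constants $K,c>0$ in \eqref{eq:E} such that for $n\ge2$, $0\le d\le n$, every encoder, every message distribution, and every $\cW$, Construction~\ref{con} satisfies
\[
I(\bM;\bZ,\pi,\bS)\le\Lambda_p+\mathcal E(n,d)+2n\epsilon_\cW .
\]
In particular, it is strongly secure if $\Lambda_p\to0$, $d\to\infty$, and $n\epsilon_\cW\to0$.
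\end{theorem}
\begin{proof}
The vector $\bV$ is uniform and independent of $(\bM,\bX,\pi)$. Hence the pair $(\bV,\bZ)$ is independent of $(\bM,\bX,\pi)$. Since $\bS=\bX+\bV^\pi$,
\[
I(\bM;\bZ,\pi,\bS)=I(\bM;\bS|\bZ,\pi)\le\Delta(\bX+\bV^\pi|\bM,\bZ,\pi).
\]
We may assume that $N\ge2/\delta$. Fix $\bM=m$ and $\bZ=z$; the variables $\bX,\bV,\pi$ remain independent. Let $\epsilon_z$ be the conditional probability that $P_{\bV|\bZ}(\bV|z)>2^{-\kappa N}$, so that $\ee\,\epsilon_\bZ=\epsilon_\cW$. If $\epsilon_z>1/2$, the conditional deficiency is at most $n\le2n\epsilon_z$. Otherwise the law of $\bV$ has a component of weight $1-\epsilon_z$ and min-entropy at least $\kappa N-1\ge(h(p)+\delta/2)N$. By convexity and Theorems~\ref{thm:exp} and \ref{thm:sharp}, used with $\delta/2$, the conditional deficiency is then at most $\Lambda_p+\mathcal E(n,d)+n\epsilon_z$. Average over $m$ and $z$.
\end{proof}

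Here are two classes of channels for which $\epsilon_\cW$ is exponentially small. Fix $R<1-h(p)-\delta$.
\begin{itemize}
\item The eavesdropper stores an arbitrary function of $\bV$ with at most $2^{RN}$ values. Then $\imath(v;z)\le-\log P_\bZ(z)$, so $\Pr(\imath(\bV;\bZ)>RN+x)\le2^{-x}$.
\item The channel consists of independent uses of a fixed channel on blocks of bits, symmetric or not, whose mutual information under uniform inputs is at most $R$ per bit. The information density is a sum of independent terms bounded from above, and Chernoff's bound applies.
\end{itemize}
For the Gallager codes of \cite{PB}, the leakage bound $O(\log^2n)$ therefore extends to all these channels with $d=0$. For a given channel and message distribution, Markov's inequality allows one to fix the seed.

The results of Sections 3 and 4 can also be stated in terms of syndromes.

\begin{corollary}\label{cor:ext}
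Let $\mathsf H$ be a binary matrix of full row rank with $n\ge2$ columns, let $0\le d\le n$, and let $\bV\in\ff_2^{n+d}$ have min-entropy rate at least $h(p)+\delta$. Then
\[
\Delta(\mathsf H\bV^\pi|\pi)\le\Delta(\mathsf H\bB_p)+\mathcal E(n,d).
\]
\end{corollary}
\begin{proof}
If $\bX$ is uniform on $\ker\mathsf H$, then $\Delta(\bX+\bY)=\Delta(\mathsf H\bY)$ for every independent $\bY$ \cite[Lemma 3.1]{PB}. Apply Theorems~\ref{thm:exp} and \ref{thm:sharp}.
\end{proof}

For example, the polar transform has $nh(p)-o(n)$ rows that form a matrix with $\Delta(\mathsf H\bB_p)\le n2^{-n^{1/3}}$ \cite{CBA}. With $d=\lceil\sqrt n\rceil$ and seed $\pi$, the same rows extract from every source of min-entropy rate at least $h(p)+\delta$, with divergence $O(n2^{-n^{1/3}})$.

We do not know how large the loss in \eqref{eq:main} can be when $\delta=0$. It is also open whether the uniform permutation can be replaced by one drawn from a much smaller explicit family.

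\section*{Appendix: Proof of Proposition~\ref{prop:reg}}

Let $\mu$ be the given distribution. The function $\imath_\mu(v,A)$ can jump when one element is added to $A$, so we replace it by a Lipschitz approximation. Put $\xi=\epsilon/11$, $\lambda=2^\xi-1\in(0,1)$, $L=\log(1/\lambda)$, and
\[
\varphi(v,A)=-\log\sum_{v'}\mu(v')\lambda^{|(v+v')_A|},
\]
where $|\cdot|$ is the Hamming weight. Keeping only the terms with $v'_A=v_A$ shows that $\varphi(v,A)\le\imath_\mu(v,A)$. In the other direction, $\sum_{v_A}2^{-\varphi(v,A)}=(1+\lambda)^{|A|}\le2^{\xi N}$, and so for $\bV\sim\mu$ and every $A$,
\begin{equation}\label{eq:A1}
\Pr\big(\imath_\mu(\bV,A)>\varphi(\bV,A)+2\xi N\big)\le2^{-\xi N}.
\end{equation}

Adding an element to $A$ increases $\varphi(v,A)$ by an amount in $[0,L]$. Thus exchanging one element of $A$ for another changes it by at most $L$. Expose $\pi(1),\dots,\pi(m)$ in turn. Two choices of the next value can be coupled so that the resulting sets $A_m$ differ by at most one exchange. Azuma's inequality therefore gives, for every $v$,
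\begin{equation}\label{eq:A2}
\Pr\big(|\varphi(v,A_m)-\varphi_m(v)|>\xi N\big)\le2e^{-\xi^2N/(2L^2)},\qquad\varphi_m(v):=\ee\,\varphi(v,A_m).
\end{equation}

The functions $m\mapsto\varphi_m(v)$ vanish at $0$ and are $L$-Lipschitz. Rounding their values on a grid, we can split $\ff_2^N$ into at most $M_0=M_0(\xi)$ classes so that the functions within one class differ by at most $\xi N$ everywhere. Choose one function $f_{\mathcal A}$ from each class $\mathcal A$, and let $\mathcal A(v)$ be the class of $v$. By \eqref{eq:A1} and \eqref{eq:A2}, there is $\nu=\nu(\xi)\in(0,\xi/2]$ such that for large $N$ and all $m$,
\begin{equation}\label{eq:A3}
\Pr\big(|\imath_\mu(\bV,A_m)-f_{\mathcal A(\bV)}(m)|>4\xi N\big)\le2^{-3\nu N}.
\end{equation}

The classes of mass less than $2^{-\nu N}/M_0$ have total mass at most $2^{-\nu N}$, and they form the exceptional component. Let $\mathcal A$ be any other class, and let $\bV'\sim\mu'=\mu(\,\cdot\,|\mathcal A)$. For large $N$ we have $\mu'\le M_02^{\nu N}\mu\le2^{\xi N}\mu$. This gives the claim about min-entropy, and it shows that $\imath_{\mu'}\ge\imath_\mu-\xi N$. Summing over the values of $\bV'_A$, we also find that
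\[
\Pr\big(\imath_{\mu'}(\bV',A)>\imath_\mu(\bV',A)+\xi N\big)\le2^{-\xi N}.
\]
Together with \eqref{eq:A3}, these bounds give
\[
\Pr\big(|\imath_{\mu'}(\bV',A_m)-f_{\mathcal A}(m)|>5\xi N\big)\le M_02^{-2\nu N}+2^{-\xi N}\le2^{-\nu N}.
\]
Finally, $0\le f_{\mathcal A}\le LN$ and $\Pr(\imath_{\mu'}(\bV',A_m)>N+x)\le2^{-x}$ for $x\ge0$. By the Cauchy--Schwarz inequality, the mean of $\imath_{\mu'}(\bV',A_m)$ is within $5\xi N+o(1)\le6\xi N$ of $f_{\mathcal A}(m)$. Hence $\mu'$ is $(11\xi,\nu)$-regular. \qed

\end{document}
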